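\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb P}
\newcommand{\disteq}{\overset{d}{=}}

\title{\bf Perfect reconstruction of max-stable distributions by an exchange argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-stable principal component analysis compresses a random vector to $p$ variables by one max-linear map and reconstructs it by another. Reinbott and Jan{\ss}en showed that this can be done without error exactly when all entries of the vector are max-linear combinations of $p$ of them. Their proof rests on a uniqueness theorem for tropical bases of spectral functions. We give a simpler proof, in which a single chain of inequalities allows any encoded variable to be exchanged for an entry of the vector, and $p$ exchanges yield the theorem. The argument needs no notion of independence or basis, and it contains no division and no case distinction.
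\end{abstract}

\section{Introduction}

A basic question about any method of dimension reduction is which distributions it compresses without loss. For principal component analysis (PCA), linear algebra gives the answer. If a centered random vector can be recovered linearly from $p$ linear combinations of its entries, then these combinations can be traded, one at a time, for entries of the vector, as in the exchange procedure of Steinitz~\cite{Steinitz}. So $p$ of the entries already determine the others.

Several versions of PCA are available for multivariate extremes, see, e.g., \cite{CooleyThibaud, DreesSabourin, SchlatherReinbott}, and \cite{CooleySabourinWixson} for an overview. The version of Reinbott and Jan{\ss}en~\cite{RJ} works with max-stable vectors and max-linear maps. Their main theorem, \cite[Theorem~1]{RJ}, says that here too a lossless compression to $p$ variables exists if and only if $p$ of the entries generate the others.

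To our knowledge, the proof in~\cite{RJ} is the only one in the literature. It first translates the hypothesis into an equality of two max-linear spans in $L^1_+([0,1])$ and prunes the encoded spectral functions to an independent family. It then shows that each member of an independent generating family occurs, up to a positive factor, in any other generating family, see \cite[Lemma~S3]{RJ}, and finally translates back to distributions. The central lemma is a version of the uniqueness of tropical bases. This goes back to Moller and Wagneur, see~\cite{Wagneur} and the account in~\cite{AGG}, and it can also be derived from the theory of extremals, see~\cite{BSS} and \cite[Section~3.3]{Butkovic}.

We show that bases can be avoided altogether. Write the reconstruction of a vector $x$ as $x = vb \vee r$, where $v = \bigvee_k w_k x_k$ is one of the encoded variables and $r$ is the contribution of all the others. If the index $i$ maximizes $w_i b_i$, then
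\[
  v \;=\; w_i b_i v \vee \bigvee_k w_k r_k \;\leq\; w_i x_i \vee \bigvee_k w_k r_k \;\leq\; v .
\]
Hence $v$ can be computed max-linearly from $x_i$ and the other encoded variables, and we may encode $x_i$ in its place. Doing so $p$ times proves the theorem.

Both the substitution of one relation into the other and the choice of $i$ have precedents. They appear in the proof of \cite[Lemma~S3]{RJ}, and the substitution also appears in the proof of the anti-exchange property in \cite[Proposition~2.21]{AGG}, which is credited there to Gaubert. These proofs use an independence hypothesis to force a product of coefficients to equal one, and conclude that two vectors are proportional. The simplification here comes from keeping the term $\bigvee_k w_k r_k$. The resulting identity is weaker than proportionality, but it holds without such a hypothesis and is all that the theorem requires.

Section~\ref{sec:background} collects the definitions. Section~\ref{sec:properties} states the theorem, the exchange lemma and a rule for reading off the $p$ entries from a given encoder, and Section~\ref{sec:discussion} concludes. All proofs of these statements are in the supplementary Section~\ref{sec:proofs}. No result of~\cite{RJ} is used.

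\section{Background}
\label{sec:background}

\subsection{Notation and conventions}

The symbol $\vee$ denotes the maximum, and an empty maximum is zero. Maxima and inequalities of vectors are read entry by entry. A matrix $M$ has rows $M_i$, columns $M_{\cdot j}$ and entries $M_{ij}$. We write $e_i$ for the $i$-th unit column vector, $\mathrm{id}_p$ for the identity matrix, $\mathbf 0_{m \times n}$ for the zero matrix and $\disteq$ for equality in distribution. The max-linear product of non-negative matrices or vectors of matching sizes is
\[
  (M \diamond N)_{ij} := \bigvee_l M_{il} N_{lj}.
\]
It is associative and monotone, and $M \diamond (\alpha x \vee y) = \alpha (M \diamond x) \vee (M \diamond y)$ for $\alpha \geq 0$. Coefficients of max-linear combinations are always non-negative and non-random.

\subsection{Max-stable distributions}

By de Haan's representation~\cite{deHaan}, a random vector $X$ in $[0,\infty)^d$ is \textbf{max-stable with $1$-Fr\'echet margins} if and only if there are integrable \emph{spectral functions} $f_1, \ldots, f_d \geq 0$ on $[0,1]$ such that
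\begin{equation}\label{eq:spectral}
  \P(X \leq z) = \exp\left( - \int_0^1 \bigvee_{k=1}^d \frac{f_k(t)}{z_k} \, dt \right), \qquad z \in (0,\infty]^d .
\end{equation}
The $k$-th margin has scale $\sigma_k = \int f_k$ and is \textbf{non-degenerate} if $\sigma_k > 0$. For a non-negative matrix $C$, the inequality $C \diamond X \leq z$ means that $X_k \leq \min_j z_j / C_{jk}$ for all $k$, where $z_j/0 = \infty$. So $C \diamond X$ is again of the form~\eqref{eq:spectral}, with spectral functions $C \diamond f$. In particular, subvectors of $X$ are max-stable, and $X$ and $C \diamond X$ are jointly max-stable.

For jointly max-stable $d$-variate vectors $X, X'$ with joint spectral functions $f, f'$, the distance used in~\cite{RJ} is
\[
  \tilde\rho(X, X') := \sum_{k=1}^d \int_0^1 \lvert f_k(t) - f'_k(t) \rvert \, dt ,
\]
which sums the metric of Davis and Resnick~\cite{DavisResnick} over the entries, see also~\cite{StoevTaqqu}. We need only the standard fact that
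\begin{equation}\label{eq:definite}
  \tilde\rho(X, X') = 0 \quad \Longleftrightarrow \quad X = X' \text{ almost surely}.
\end{equation}
To recall the reason, $X_k$, $X'_k$ and $X_k \vee X'_k$ have scales $\int f_k$, $\int f'_k$ and $\int f_k \vee f'_k$, so they have the same law exactly when $f_k = f'_k$ almost everywhere. And two ordered random variables have the same law exactly when they are almost surely equal.

\section{Perfect reconstruction by max-stable PCA}
\label{sec:properties}

Max-stable PCA with $p$ components encodes $X$ as $W \diamond X$ and reconstructs it as $B \diamond W \diamond X$. The pair $(B,W) \in [0,\infty)^{d \times p} \times [0,\infty)^{p \times d}$ is chosen to minimize the \textbf{reconstruction error} $\tilde\rho(B \diamond W \diamond X, X)$. The following result describes when this error can vanish.

\begin{theorem}[{Reinbott and Jan{\ss}en \cite[Theorem~1]{RJ}}]\label{thm:main}
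Let $1 \leq p \leq d$. For a $d$-variate max-stable random vector $X$ with non-degenerate $1$-Fr\'echet margins, the following are equivalent.
\begin{enumerate}[(i)]
  \item Some pair $(B,W) \in [0,\infty)^{d \times p} \times [0,\infty)^{p \times d}$ satisfies $\tilde\rho(B \diamond W \diamond X, X) = 0$.
  \item Up to a permutation of the entries of $X$,
  \begin{equation}\label{eq:rep}
    X \disteq \begin{pmatrix} \mathrm{id}_p \\ \Lambda \end{pmatrix} \diamond Y
  \end{equation}
  for a matrix $\Lambda \in [0,\infty)^{(d-p) \times p}$ and a $p$-variate max-stable random vector $Y$ with non-degenerate $1$-Fr\'echet margins.
\end{enumerate}
Moreover, under~\eqref{eq:rep} the error in (i) vanishes for
\begin{equation}\label{eq:BW}
  B = \begin{pmatrix} \mathrm{id}_p \\ \Lambda \end{pmatrix}, \qquad
  W = \begin{pmatrix} \mathrm{id}_p & \mathbf 0_{p \times (d-p)} \end{pmatrix}.
\end{equation}
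\end{theorem}

Our proof uses one deterministic lemma, which turns any prescribed row of the encoder into a unit vector.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $(B,W) \in [0,\infty)^{d \times p} \times [0,\infty)^{p \times d}$ and $j \in \{1, \ldots, p\}$. Choose $i \in \{1, \ldots, d\}$ to maximize $W_{ji} B_{ij}$, and let $W'$ be $W$ with its $j$-th row replaced by $e_i^T$. Then there is a matrix $B' \in [0,\infty)^{d \times p}$ such that, for all $x \in [0,\infty)^d$,
\[
  x = B \diamond W \diamond x \quad \Longrightarrow \quad x = B' \diamond W' \diamond x .
\]
\end{lemma}

In the simulations of~\cite{RJ}, each row of the fitted encoder has one dominant entry. A variation of the exchange shows that, when the error is zero, the positions of the dominant entries always give a valid selection. This addition is not needed for Theorem~\ref{thm:main}.

\begin{corollary}\label{cor:dominant}
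Let $X$ and $(B,W)$ be as in Theorem~\ref{thm:main}(i). For each $j$, let $m_j$ be any index $m$ that maximizes $W_{jm} \sigma_m$. Then every entry of $X$ is almost surely a max-linear combination of $X_{m_1}, \ldots, X_{m_p}$.
\end{corollary}

The next example shows that the exchange does not rely, even implicitly, on the uniqueness of bases.

\begin{example}\label{ex:maxmin}
Take the scalars from $[0,1]$ and replace multiplication by the minimum $\wedge$. This is the fuzzy algebra, whose bases are studied in~\cite{KimRoush}. Lemma~\ref{lem:exchange} and its proof carry over word for word. Now let
\[
  s = (1,0)^T, \qquad t = (\tfrac12, \tfrac12)^T, \qquad u = (1, \tfrac12)^T .
\]
Since $u = s \vee t$ and $t = \tfrac12 \wedge u$, the families $\{s,t\}$ and $\{s,u\}$ have the same span. The second is independent, as neither member is a scalar multiple of the other. Yet $u$ is not a scalar multiple of $s$ or of $t$, so the analogue of \cite[Lemma~S3]{RJ} is false in this setting.
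\end{example}

\begin{remark}
Lemma~\ref{lem:exchange} places no condition on $(B,W)$. Zero rows, redundant encoded variables and ties in the choice of $i$ therefore need no separate treatment, and $p$ need not be minimal.
\end{remark}

\section{Discussion}
\label{sec:discussion}

We have derived the characterization of perfectly reconstructable max-stable distributions from one identity, applied $p$ times. It replaces the passage to spans in $L^1_+([0,1])$, the extraction of an independent subfamily and the uniqueness lemma for bases. The proof is constructive: the selected entries and the matrix $\Lambda$ are computed from $(B,W)$ by products and maxima, without any knowledge of the law of $X$.

Max-stability serves only to define $\tilde\rho$ and to ensure that $Y$ is max-stable. The same argument therefore shows that any random vector in $[0,\infty)^d$ with $X = B \diamond W \diamond X$ almost surely is a max-linear function of at most $p$ of its entries. The consistency result \cite[Theorem~2]{RJ} is independent of the characterization and has not been considered here.

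\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHsection}{S.\arabic{section}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs of main results}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Put $b := B_{\cdot j}$ and $w := W_j$, so that $w \diamond b = w_i b_i$ by the choice of $i$. Let $x = B \diamond W \diamond x$. With $v := W \diamond x$, this reads
\begin{equation}\label{eq:split}
  x = v_j b \vee r, \qquad \text{where } r := \bigvee_{l \neq j} v_l B_{\cdot l}.
\end{equation}
In particular $b_i v_j \leq x_i$ and $r \leq x$. Applying $w$ to~\eqref{eq:split} therefore gives
\begin{equation}\label{eq:chain}
  v_j = w_i b_i v_j \vee (w \diamond r) \leq w_i x_i \vee (w \diamond r) \leq w \diamond x = v_j .
\end{equation}
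Thus $v_j = w_i x_i \vee (w \diamond r)$. Inserting this into~\eqref{eq:split} yields $x = x_i B'_{\cdot j} \vee \bigvee_{l \neq j} v_l B'_{\cdot l} = B' \diamond W' \diamond x$, where the columns
\begin{equation}\label{eq:update}
  B'_{\cdot j} := w_i b, \qquad B'_{\cdot l} := B_{\cdot l} \vee (w \diamond B_{\cdot l})\, b \quad (l \neq j)
\end{equation}
do not depend on $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\eqref{eq:definite}, statement (i) says that $X = B \diamond W \diamond X$ almost surely for some pair $(B,W)$. It is invariant under permutations of the entries of $X$, as we may permute the rows of $B$ and the columns of $W$ accordingly.

\smallskip
$(ii) \Rightarrow (i)$. The matrices~\eqref{eq:BW} satisfy $W \diamond B = \mathrm{id}_p$. Hence $B \diamond Y$ takes its values in the closed set $\{x \colon x = B \diamond W \diamond x\}$, and by~\eqref{eq:rep} so does $X$, almost surely. This proves (i) and the final assertion of the theorem.

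\smallskip
$(i) \Rightarrow (ii)$. Apply Lemma~\ref{lem:exchange} for $j = 1, \ldots, p$ in turn, each time to the current pair of matrices. Step $j$ preserves the almost sure reconstruction and changes no row of the encoder but the $j$-th. The final encoder thus has rows $e_{i_1}^T, \ldots, e_{i_p}^T$, and every entry of $X$ is almost surely a max-linear combination of $X_{i_1}, \ldots, X_{i_p}$.

Permute the entries of $X$ so that these, of which there are at most $p$, lie among the first $p$. The subvector $Y := (X_1, \ldots, X_p)^T$ is max-stable with non-degenerate $1$-Fr\'echet margins. Each of $X_{p+1}, \ldots, X_d$ is almost surely a max-linear combination of the entries of $Y$, with coefficient zero for the unused ones. Taking these coefficients as the rows of $\Lambda$ gives~\eqref{eq:rep}, even with almost sure equality.
\end{proof}

\subsection{Proof of the additional result}

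\begin{proof}[Proof of Corollary~\ref{cor:dominant}]
We repeat the $p$ exchanges, but insert $e_m^T$ with $m = m_j$ at step $j$. At that step, $w$ is still the $j$-th row of the original $W$. Use the notation of the proof of Lemma~\ref{lem:exchange} with $x = X$. It suffices to show that
\begin{equation}\label{eq:dominant}
  v_j = w_m X_m \vee (w \diamond r) \quad \text{almost surely},
\end{equation}
for then~\eqref{eq:update} applies with $w_m$ in place of $w_i$. Note that $w_m X_m \leq v_j$.

If $w_i b_i < 1$, the first equality in~\eqref{eq:chain} forces $v_j = w \diamond r$, and~\eqref{eq:dominant} follows. If $w_i b_i \geq 1$, then $v_j \leq w_i b_i v_j \leq w_i X_i \leq v_j$, so $v_j = w_i X_i$ has scale $w_i \sigma_i \leq w_m \sigma_m$. Since $w_m X_m \leq v_j$, the two scales are equal. So these ordered variables have the same law and coincide almost surely. As $w \diamond r \leq v_j$, this gives~\eqref{eq:dominant} again.
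\end{proof}

\end{document}
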